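\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\rvP}{\mathsf{P}}
\newcommand{\rvE}{\mathsf{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Conditions for the Moderate Deviations of Variable-Length Feedback Codes on General Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
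On a discrete memoryless channel with capacity $C>0$ and largest pairwise relative entropy $B<\infty$, the best variable-length feedback codes of expected length $N$ and rate $C-\rho_N$ have error probability $\exp(-(B/C+o(1))N\rho_N)$ when $\rho_N\to0$ and $\rho_N\sqrt N\to\infty$. We study how far this theorem of Truong and Tan extends to memoryless channels with standard Borel alphabets and $0<C<\infty$. The constant $B/C$ is achievable for all such $\rho_N$ if and only if the capacity with $k$ input letters is $C-O(1/\sqrt{\ln k})$. Otherwise the optimal constant is zero for some such $\rho_N$. If $B<\infty$ and the worst-case tail $F(t)$ of the information density is $o(1/t)$, the constant is at most $(B/C)e^{\Lambda/C}$, where $\Lambda=\limsup\int_{N\rho_N}^{NC}F(t)\,\rmd t$. Explicit channels attain this bound. Consequently, a uniformly bounded moment of order $3/2$ of the information density guarantees the constant $B/C$, and no lower order does. At a fixed rate $R$ and for $B<\infty$, the condition $F(t)=o(1/t)$ is the weakest tail bound that guarantees Burnashev's exponent $B(1-R/C)$. Without it the exponent can equal $B-R$.
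\end{abstract}

\section{Introduction}
Feedback leaves the capacity $C$ of a memoryless channel unchanged~\cite{Sha56}, but it greatly reduces the error probability when the receiver may choose when to stop. Truong and Tan~\cite{TT} measured this gain in the \emph{moderate deviations regime}, where the expected length is $N$ and the rate is $C-\rho_N$, with $\rho_N\to0$ and $\rho_N\sqrt N\to\infty$. They treated discrete memoryless channels (DMCs) that have a capacity-achieving input of full support. They showed that the least error probability is
\begin{equation}\label{eq:TT}
\exp\Big(-\Big(\frac BC+o(1)\Big)N\rho_N\Big),
\end{equation}
where $B<\infty$ is the largest relative entropy between two conditional output distributions.

Both $B$ and $C$ make sense for every memoryless channel, so one may ask which channels obey~\eqref{eq:TT}. We show that finiteness of $B$ and $C$ is not enough: the optimal constant can be zero, a finite number larger than $B/C$, or infinite. We give a necessary and sufficient condition for the direct half of~\eqref{eq:TT}, and the weakest tail bound on the information density that guarantees both halves.

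\subsection{Related Works}
Burnashev~\cite{Bur76} found that the error exponent of a DMC under variable-length feedback coding is
\begin{equation}\label{eq:Bur}
B\Big(1-\frac RC\Big),\qquad 0<R<C.
\end{equation}
Yamamoto and Itoh~\cite{YI} attained it by alternating communication and confirmation, and Naghshvar, Javidi and Wigger~\cite{NJW} attained it by controlling the drift of the posterior log-odds. Berlin \emph{et al.}~\cite{BNRT} proved the converse by cutting the transmission at the time when the posterior first concentrates. They use the fact that one output of a DMC with $B<\infty$ changes the posterior by a bounded factor.

Polyanskiy, Poor and Verd\'u~\cite{PPV} studied non-vanishing error probabilities, and Yavas and Tan~\cite{YT} improved their achievability bound. Yavas~\cite{Yavas} recently obtained a second-order expansion for every DMC with $C>0$ and $B<\infty$. It covers constant and polynomially small error probabilities, and it gives~\eqref{eq:TT} whenever $\rho_N\to0$ and $N\rho_N/\ln N\to\infty$. For moderate deviations of fixed-length codes, see~\cite{AW,PV}.

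The closest works on general alphabets are those of Burnashev~\cite{Bur80} and of Nakibo\u{g}lu and Gallager~\cite{NG}; the latter allows cost constraints. They determine the exponent at fixed rates. Besides finite relative entropies, they assume conditions that make the one-step drops of the logarithm of the posterior entropy uniformly integrable. We will see that~\eqref{eq:Bur} can hold at every rate while~\eqref{eq:TT} fails, so fixed-rate results do not answer our question.

\subsection{Main Contributions}
Assume $0<C<\infty$. Let $C(k)$ be the capacity with at most $k$ input letters, a quantity studied for Gaussian noise in~\cite{WV}. Let $F(t)$ be the supremum over the inputs of the probability that the information density exceeds $t$.
\begin{enumerate}
\item The constant $B/C$ is achievable throughout the regime of~\cite{TT} if and only if $C-C(k)=O(1/\sqrt{\ln k})$. In our code, each message uses a constellation whose size depends on its own distance from the decoding threshold.
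\item If $B<\infty$ and $tF(t)\to0$, the constant is at most
\[
\frac BC\exp\Big(\frac1C\limsup_{N\to\infty}\int_{N\rho_N}^{NC}F(t)\,\rmd t\Big),
\]
and we construct channels with equality. The extra factor arises because one rare output can both identify the message and confirm it. The proof uses a convex potential that accounts for such outputs.
\item Among channels with $B<\infty$, a tail bound $F\le G$ guarantees~\eqref{eq:TT} if and only if $G(t)=O(t^{-3/2})$. It guarantees~\eqref{eq:Bur} if and only if $G(t)=o(1/t)$. For every pair $0<C<B<\infty$ we also give a channel whose exponent is $B-R$, the largest possible.
\end{enumerate}
The gain over~\cite{TT,Yavas} lies in the class of channels. For finite alphabets, our conclusions already follow from~\cite{Yavas}.

\subsection{Notational Conventions}
Information is measured in nats. We write $x^+=\max\{x,0\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $Y^n=(Y_1,\ldots,Y_n)$, and we set $1/\infty=0$. Unless stated otherwise, limits are taken as $N\to\infty$. Implied constants may depend on the channel and on parameters that are held fixed.

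\subsection{Organization of the Paper}
Section~\ref{sec:main} defines the problem and states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the achievability and converse arguments. Section~\ref{sec:tight} constructs the extremal channels. The lemmas are proved in the appendices.

\section{Problem Definition and Main Results}\label{sec:main}
A \emph{channel} is a Markov kernel $x\mapsto P_x$ between standard Borel spaces $\calX$ and $\calY$, used memorylessly. We write $\bbE_x$ for expectation under $Y\sim P_x$.

\begin{definition}
An $(M,N)$-\emph{variable-length feedback (VLF) code} for a message $W$ uniform on $\{1,\ldots,M\}$ consists of
\begin{itemize}
\item measurable encoders $X_n=f_n(W,Y^{n-1})$, $n\ge1$;
\item a stopping time $\tau$ of $\{\sigma(Y^n)\}_{n\ge0}$ with $\bbE(\tau)\le N$;
\item measurable decoders $g_n$, giving the estimate $\hat W=g_\tau(Y^\tau)$.
\end{itemize}
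The infimum of $\bbP(\hat W\ne W)$ over these codes is $\rvP^*(M,N)$. In a \emph{randomized} code, both terminals also know from the start a random variable $U$ independent of $W$. An $(M,\ell,\delta)$-\emph{uniform code} is a randomized code that has, conditionally on each message, expected length at most $\ell$ and error probability at most $\delta$.
\end{definition}

\begin{definition}
For real $k\ge1$, let $C(k)$ be the supremum of $I(X;Y)$ over inputs that take at most $k$ values. Put
\[
C=\lim_{k\to\infty}C(k),\qquad B=\sup_{x,x'}D(P_x\|P_{x'}),\qquad \Delta(h)=\int_0^h\big(C-C(e^u)\big)\,\rmd u.
\]
\end{definition}

\emph{All channels in this paper satisfy $0<C<\infty$.} Convexity gives $B\ge C$. The function $\Delta$ is concave and vanishes at zero, and $\Delta(h)=o(h)$ as $h\to\infty$.

By Kemperman's theorem \cite[Theorem~1]{Kem} (see also \cite[Theorem~1]{Nak}), finiteness of $C$ implies that exactly one probability measure $Q$ satisfies $D(P_x\|Q)\le C$ for all $x$. Let $w(y|x)$ be a jointly measurable density of $P_x$ with respect to $Q$, and define
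\begin{equation}
\imath(x;y)=\ln w(y|x),\qquad F(t)=\sup_{x}P_x\big(\imath(x;Y)>t\big).
\end{equation}
A \emph{tail bound} is a non-increasing function $G:(0,\infty)\to[0,\infty)$. The channel \emph{obeys} $G$ if $F(t)\le G(t)$ for all large $t$.

\begin{definition}
A \emph{backoff} is a family $\{\rho_N\}_{N>0}$ of positive numbers with $\limsup\rho_N<C$ and $N\rho_N/\ln N\to\infty$. For $s\in(0,1)$, it is $s$-\emph{moderate} if $\rho_N\to0$ and $N^s\rho_N\to\infty$. Given a backoff, put
\[
M_N=\big\lceil e^{N(C-\rho_N)}\big\rceil,\qquad E_N=-\frac{\ln\rvP^*(M_N,N)}{N\rho_N},\qquad \Lambda_N(G)=\int_{N\rho_N}^{NC}G(t)\,\rmd t.
\]
The \emph{optimal moderate deviations constant} is $E^*=\liminf E_N$.
\end{definition}

The regime of~\cite{TT} is $s=1/2$. Our first theorem settles when $B/C$ is achievable.

\begin{theorem}\label{thm:1}
Let $s\in(0,1)$. For every channel, with $B$ finite or infinite, the following are equivalent:
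\begin{enumerate}
\item[(i)] $C-C(k)=O((\ln k)^{-s})$ as $k\to\infty$;
\item[(ii)] $E^*\ge B/C$ for every $s$-moderate backoff;
\item[(iii)] $E^*>0$ for every $s$-moderate backoff.
\end{enumerate}
\end{theorem}

The second theorem shows by how much $B/C$ can be exceeded.

\begin{theorem}\label{thm:2}
(a) If $B<\infty$ and $tF(t)\to0$ as $t\to\infty$, then for every backoff
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}E_N\le\frac BC\exp\Big(\frac1C\limsup_{N\to\infty}\Lambda_N(F)\Big).
\end{equation}
(b) Let $0<C<\ln2$, and let $G$ be a tail bound with $tG(t)\to0$. There is a channel of capacity $C=C(2)$ that obeys $G$, has $B<\infty$, and satisfies
\begin{equation}\label{eq:exact}
\lim_{N\to\infty}E_N=\frac BC\,e^{\Lambda/C}
\end{equation}
for every $\frac12$-moderate backoff along which $\Lambda_N(G)\to\Lambda\in[0,\infty]$. Its log-likelihood ratios $\ln(\rmd P_x/\rmd P_{x'})$, each taken under $P_x$, are uniformly integrable.
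\end{theorem}

\begin{corollary}\label{cor:1}
Let $s\in(0,1)$ and let $G$ be a tail bound. If $G(t)=O(t^{-1-s})$, then $E_N\to B/C$ for every channel that obeys $G$ and every $s$-moderate backoff. Otherwise, some channel with $B<\infty$ obeys $G$ and has $E^*=0$ for some $s$-moderate backoff.
\end{corollary}

The same arguments apply at fixed rates. For $0<R<C$, write $\rvE_N(R)=-N^{-1}\ln\rvP^*(\lceil e^{NR}\rceil,N)$.

\begin{theorem}\label{thm:3}
(a) If $B<\infty$ and $0<R<C$, then
\[
B(1-R/C)\le\liminf\rvE_N(R)\le\limsup\rvE_N(R)\le B-R.
\]
If in addition $tF(t)\to0$, then $\rvE_N(R)\to B(1-R/C)$.

(b) If $G$ is a tail bound with $tG(t)\not\to0$, then some channel with $B<\infty$ obeys $G$ and has $\limsup\rvE_N(R)>B(1-R/C)$ for all $R<C$ sufficiently close to $C$.

(c) For any numbers $0<C<B<\infty$, some channel with these parameters has $\rvE_N(R)\to B-R$ for all $R\in(0,C)$.
\end{theorem}

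\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item On a DMC, $F(t)=0$ for large $t$, so Corollary~\ref{cor:1} contains \cite[Theorem~1]{TT}. That paper also allows more than $M_N$ messages. This changes nothing, because our converses hold for randomized codes, and a larger code can be restricted to a uniformly random set of $M_N$ messages.
\item By Markov's inequality, $\sup_x\bbE_x[(\imath(x;Y)^+)^{3/2}]<\infty$ implies $E_N\to B/C$ in the regime of~\cite{TT}. Taking $G(t)=t^{-\alpha}$ with $\alpha<3/2$ shows that no lower moment suffices. Lemma~\ref{lem:quant}(b) below allows one to check the moment condition without knowing $Q$. It holds, for example, for the amplitude-limited Gaussian channel.
\item Take $G(t)=\lambda C/(t\ln t)$ for large $t$, where $\lambda>0$, and $\rho_N=N^{-r}$ with $0<r<1/2$. Then~\eqref{eq:exact} reads
\[
E_N\to\frac BC(1-r)^{-\lambda},
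\]
so the constant depends on the speed of $\rho_N$. With $G(t)=1/(t\sqrt{\ln t})$ it is infinite. Both channels satisfy~\eqref{eq:Bur} at every rate, by Theorem~\ref{thm:3}(a).
\item If $B<\infty$ and $\int_0^\infty F<\infty$, the right side of~\eqref{eq:upper} is $B/C$. For such channels, condition (i) is equivalent to $E_N\to B/C$ for all $s$-moderate backoffs. In general, \eqref{eq:upper} is the best bound in terms of the tail. We do not claim equality for each individual channel.
\end{itemize}
\end{remark}

\section{Achievability Proof}\label{sec:ach}
The proof rests on the following lemmas. Lemma~\ref{lem:comm} is proved in Appendix~\ref{app:comm}, Lemmas~\ref{lem:conf} and~\ref{lem:derand} in Appendix~\ref{app:conf}, and Lemma~\ref{lem:quant} in Appendix~\ref{app:quant}.

\begin{lemma}\label{lem:comm}
There is a constant $c$, depending only on the channel, with the following property. For all $M\ge2$ and $\delta\in(0,1)$, an $(M,\ell,\delta)$-uniform code exists with
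\[
\ell=\frac\gamma C+c\,(1+\Delta(\gamma)),\qquad\gamma=\ln\frac M\delta.
\]
\end{lemma}

\begin{lemma}\label{lem:conf}
For each $b\in(0,B)$ there is $\beta>0$ with the following property. If an $(M,\ell,\delta)$-uniform code exists, and $n\in\bbN$ satisfies $\alpha:=1-\delta-e^{-\beta n}>0$, then an $(M,(\ell+n)/\alpha,\delta e^{-bn}/\alpha)$-uniform code exists.
\end{lemma}

\begin{lemma}\label{lem:derand}
If $\eps>0$ and an $(M,N-1,\eps)$-uniform code exists, then $\rvP^*(M,N)\le N\eps$.
\end{lemma}

\begin{lemma}\label{lem:quant}
(a) For every integer $k\ge2$,
\[
C-C(k)\le k^{-1/2}+\int_{\frac12\ln k}^\infty F(t)\,\rmd t.
\]
(b) If $B<\infty$ and $\phi:\mathbb R\to[0,\infty)$ is convex and non-decreasing, then for every $x$,
\[
\bbE_x\,\phi(\imath(x;Y))\le\sup_{x'}\bbE_x\,\phi\Big(\ln\frac{\rmd P_x}{\rmd P_{x'}}(Y)\Big).
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:comm} uses the threshold decoder of~\cite{PPV}. The idea of letting each message choose its input distribution from its own score is taken from Wagner, Shende and Altu\u{g}~\cite{WSA}, who use it to control the variance. Here it keeps the overshoot small while the drift stays close to $C$. Lemma~\ref{lem:conf} is the Yamamoto--Itoh construction~\cite{YI} with a first phase of random length, as in~\cite{YT}.
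\end{remark}

\begin{proposition}[Achievability]\label{prop:ach}
Fix $K>0$, and let $L=L_N$ satisfy $L/\ln N\to\infty$ and $L=O(N)$. For large $N$ and all $2\le M\le e^{KN}$, there is an $(M,\ell,e^{-L})$-uniform code with
\begin{equation}\label{eq:ach}
\ell\le\frac{\ln M}C+\frac LB+o(L)+O(\Delta(N)),
\end{equation}
where the remainders are uniform in $M$. Consequently, $E^*\ge B/C$ for every backoff with $\Delta(N)=o(N\rho_N)$.
\end{proposition}

\begin{IEEEproof}
Fix $b\in(0,B)$. Apply Lemma~\ref{lem:comm} with $\delta=1/N$. Then $\gamma\le(K+1)N$, so $\Delta(\gamma)\le(K+1)\Delta(N)$ by concavity. Next apply Lemma~\ref{lem:conf} with $n=\lceil L/b\rceil$. For large $N$ we have $\alpha\ge1-2/N$, so the error probability is at most $e^{-L}$. The length before division by $\alpha$ is $O(N)$, so this division adds $O(1)$. Hence
\[
\ell\le\frac{\ln M}{C}+\frac Lb+O(\ln N+\Delta(N)).
\]
Since $b<B$ was arbitrary, \eqref{eq:ach} follows.

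For the last claim, take $M=M_N$ and $L=\theta N\rho_N$ with $0<\theta<B/C$. For large $N$,
\[
\ell\le N-\Big(\frac1C-\frac\theta B-o(1)\Big)N\rho_N\le N-1.
\]
Lemma~\ref{lem:derand} gives $\rvP^*(M_N,N)\le Ne^{-L}$. As $\ln N=o(N\rho_N)$, we obtain $E^*\ge\theta$.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}
Fix a randomized code with $M\ge2$ messages, $\bbE(\tau)<\infty$ and error probability at most $\eps=e^{-L}$, where $L>0$. Let $\calF_n=\sigma(U,Y^n)$ and $\calG_n=\sigma(W,U,Y^n)$. Put $\pi_n(m)=\bbP(W=m|\calF_n)$ and
\[
\pi_n=\pi_n(W),\qquad Z_n=\ln\frac{\pi_n}{1-\pi_n},\qquad S_n=\sum_{i=1}^n\imath(X_i;Y_i).
\]
If $P$ has density $f$ with respect to $P'$, the inequality $f\ln(1/f)\le1$ gives
\begin{equation}\label{eq:abs}
\bbE_P|\ln f|\le D(P\|P')+2.
\end{equation}

The next three lemmas are proved in Appendix~\ref{app:post}. The drift bounds behind the first two are standard; see~\cite{Bur76,NJW}.

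\begin{lemma}\label{lem:fano}
We have $\ln M-C(M)\bbE(\tau)\le\bbE[-\ln\pi_\tau]\le\ln2+\eps\ln M$.
\end{lemma}

\begin{lemma}\label{lem:odds}
If $B<\infty$, then every stopping time $\sigma\le\tau$ of $\{\calG_n\}$ satisfies
\[
B\,\bbE(\tau-\sigma)\ge L-\bbE[Z_\sigma\wedge L]-2-\eps\ln M.
\]
\end{lemma}

\begin{lemma}\label{lem:gamma}
There is a random variable $\Gamma\ge0$ such that $\bbP(\Gamma>u)\le e^{-u}$ for all $u$ and, almost surely, $\ln\pi_n\le S_n-\ln M+\Gamma$ for all $n$.
\end{lemma}

As in~\cite{BNRT}, we cut the transmission into two parts. Here, however, one output can carry the posterior past any intermediate threshold, and the second part may then cost nothing. The following potential, treated in Appendix~\ref{app:pot}, accounts for this. One may think of $V(h)$ as the time still needed when $h$ nats are missing.

\begin{lemma}\label{lem:pot}
Let $B<\infty$ and $a>0$. Suppose that $\kappa=\sup_{t\ge a}tF(t)$ satisfies
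\begin{equation}\label{eq:kappa}
\kappa\Big(\frac1C+\frac L{aB}\Big)\le1,
\end{equation}
so that $\kappa<C$. Define $V(h)=0$ for $h<0$ and, for $h\ge0$,
\[
V(h)=\frac hC+\chi(h),\qquad\chi(h)=\frac LB\exp\Big(-\frac1{C-\kappa}\int_0^hF(t\vee a)\,\rmd t\Big).
\]
Then $\bbE_xV(h-\imath(x;Y))\ge V(h)-1$ for all $x$ and all $h>a$.
\end{lemma}

\begin{proposition}[Converse]\label{prop:conv}
If $B<\infty$, $0<a\le\ln M$ and~\eqref{eq:kappa} holds, then
\begin{equation}\label{eq:conv}
\bbE(\tau)\ge\frac{\ln M}C+\frac LB\exp\bigg(-\frac{\kappa+\int_a^{\ln M}F(t)\,\rmd t}{C-\kappa}\bigg)-\frac2C\big(a+2+Le^{-a}+\eps\ln M\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $H_n=\ln M-a-S_n$ and $\sigma=\tau\wedge\inf\{n\ge0:H_n\le a\}$. Let $p=\bbP(H_\sigma\ge0)$.

We first bound $\bbE(\sigma)$. By Lemma~\ref{lem:pot}, $V(H_{n\wedge\sigma})+n\wedge\sigma$ is a submartingale for $\{\calG_n\}$. Moreover,
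\[
0\le V(H_{n\wedge\sigma})\le\frac LB+\frac1C\Big(\ln M+\sum_{i=1}^\tau|\imath(X_i;Y_i)|\Big),
\]
and the sum has mean at most $(C+2)\bbE(\tau)$ by~\eqref{eq:abs}. Dominated convergence gives
\[
\bbE(\sigma)\ge V(H_0)-\bbE V(H_\sigma)\ge V(H_0)-\frac{\bbE(H_\sigma^+)}C-\frac LB\,p.
\]
If $H_\sigma>a$, then $\sigma=\tau$, and $H_\tau\le\Gamma-\ln\pi_\tau$ by Lemma~\ref{lem:gamma}. So in all cases $H_\sigma^+\le a+\Gamma-\ln\pi_\tau$. Using $\bbE(\Gamma)\le1$ and Lemma~\ref{lem:fano}, we obtain
\begin{equation}\label{eq:part1}
\bbE(\sigma)\ge V(H_0)-\frac LB\,p-\frac{a+2+\eps\ln M}C.
\end{equation}

We next bound $\bbE(\tau-\sigma)$. On $\{H_\sigma\ge0\}$, Lemma~\ref{lem:gamma} gives $\ln\pi_\sigma\le\Gamma-a$. On this event, therefore, $Z_\sigma\le0$ unless $\Gamma>a-\ln2$. Hence $\bbP(Z_\sigma\le0)\ge p-2e^{-a}$. Since $Z_\sigma\wedge L\le L\bone\{Z_\sigma>0\}$, Lemma~\ref{lem:odds} yields
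\begin{equation}\label{eq:part2}
\bbE(\tau-\sigma)\ge\frac LB\,p-\frac{2Le^{-a}+2+\eps\ln M}B.
\end{equation}

When~\eqref{eq:part1} and~\eqref{eq:part2} are added, $p$ cancels. The bounds $V(H_0)\ge(\ln M-a)/C+\chi(\ln M)$, $aF(a)\le\kappa$ and $B\ge C$ then give~\eqref{eq:conv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
Under (i) we have $\Delta(N)=O(N^{1-s})$, which is $o(N\rho_N)$ for every $s$-moderate backoff. So Proposition~\ref{prop:ach} gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Choose integers $k_j\uparrow\infty$ such that $\delta_j=C-C(k_j)$ is positive and $\delta_j(\ln k_j)^s\to\infty$. Note that $\delta_j\to0$. Put $N_j=(\ln k_j)/C$. Let $\rho_{N_j}=\delta_j/2$, and let $\rho_N=N^{-s/2}$ for all other $N$. This backoff is $s$-moderate. For $N=N_j$ we have $M_N\le k_j=e^{NC}$, so Lemma~\ref{lem:fano} gives
\[
N(C-\rho_N)-N(C-2\rho_N)\le\ln2+\eps NC
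\]
for every $(M_N,N)$ code with error probability at most $\eps$. Since $N\rho_N\to\infty$, this forces $\eps\ge1/N$ for large $j$. Thus $E_{N_j}\to0$, and (iii) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}(a)]
We may assume that $\Lambda=\limsup\Lambda_N(F)$ is finite. Suppose that $E_N>\theta>0$ along a sequence $N\to\infty$. Along it there are $(M_N,N)$ codes with error probability at most $e^{-L}$, where $L=\theta N\rho_N$.

Take $a=\delta N\rho_N$, with $\delta\in(0,1)$ so small that $a\le\ln M_N\le NC$ for large $N$. Then $\kappa\to0$ and $L/a$ is constant, so~\eqref{eq:kappa} eventually holds. Also,
\[
\int_a^{\ln M_N}F(t)\,\rmd t\le\kappa\ln\frac1\delta+\Lambda_N(F)\le\Lambda+o(1),
\]
while $Le^{-a}\to0$ and $e^{-L}\ln M_N\to0$. Proposition~\ref{prop:conv} gives
\[
N\ge N+N\rho_N\Big(-\frac1C+\frac\theta Be^{-\Lambda/C}-\frac{2\delta}C-o(1)\Big).
\]
Hence $\theta\le(1+2\delta)(B/C)e^{\Lambda/C}$. Let $\delta\to0$.
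\end{IEEEproof}

\section{Tightness Proofs}\label{sec:tight}
Two of our examples use a \emph{packet channel} with parameters $p_k\in[0,1]$ and $\eta_k\in(0,1]$. An input is a pair $(k,u)$ with $u\in\{0,1\}^k$. The output is $(T,\Xi)\in[0,1]\times\{0,1\}^{\bbN}$. Let $Q_1$ be the law under which $T$ is uniform and $\Xi$ is an independent sequence of fair bits. The channel density with respect to $Q_1$ is
\begin{equation}\label{eq:packet}
w_1(T,\Xi|k,u)=\begin{cases}\eta_k+(1-\eta_k)2^k\bone\{\Xi^k=u\},&T<p_k,\\1,&T\ge p_k.\end{cases}
\end{equation}
Thus $T$ is uniform under every input. We say that the packet \emph{arrives} if $T<p_k$. Given an arrival, $\Xi^k$ is a copy of $u$ with probability $1-\eta_k$ and is uniform otherwise.

Let $d_k$ be $k\ln2$ minus the entropy of $\Xi^k$ given the input and an arrival. Then
\begin{equation}\label{eq:dk}
(1-\eta_k)k\ln2-\ln2\le d_k\le k\ln2.
\end{equation}
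The output law for the input $(k,u)$ has relative entropy $p_kd_k$ with respect to $Q_1$. A uniformly random $u$ produces the output law $Q_1$.

\begin{proposition}\label{prop:ext}
Let $0<C<\ln2$, and let $G$ be a tail bound with $tG(t)\le C/2$ for all $t$. There is a channel of capacity $C=C(2)$ that obeys $G$, has $B<\infty$, and has the following property. If $L/\sqrt N\to\infty$ and $2L\le\ln M\le NC$, then for large $N$ there is an $(M,\ell,3e^{-L})$-uniform code with
\begin{equation}\label{eq:ext}
\ell\le\frac{\ln M}C+\frac LB\exp\Big(-\frac1C\int_{2L}^{\ln M}G(t)\,\rmd t\Big)+o(L).
\end{equation}
If $tG(t)\to0$, the log-likelihood ratios of this channel are uniformly integrable.
\end{proposition}

\begin{IEEEproof}
\emph{1) The channel:} Put $p_0=0$, $p_k=G((k+1)\ln2)$ for $k\ge1$, and $\eta_k=2^{-k}$. By~\eqref{eq:dk},
\[
r_k:=C-p_kd_k\in[C/2,C].
\]
Let $q_k\in(0,1/2)$ be the crossover probability of the binary symmetric channel (BSC) of capacity $r_k$. Then $q_k\ge q_0>0$. An input of our channel is $x=(k,u,v)$, with $k\ge0$ and $v\in\{0,1\}$. The pair $(k,u)$ enters the packet channel. Independently, $v$ enters a BSC with crossover probability $q_k$. Let $w_2\in[2q_0,2]$ be the density of the BSC output with respect to a fair bit.

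Let $Q$ be the product of $Q_1$ and the law of a fair bit. Then $D(P_x\|Q)=p_kd_k+r_k=C$ for every $x$, and the two inputs with $k=0$ achieve mutual information $C$. So the capacity is $C=C(2)$, and $Q$ is the measure of Section~\ref{sec:main}.

The information density is at most $(k+1)\ln2$ when the packet arrives, and at most $\ln2$ otherwise. Hence, for $t\ge\ln2$,
\[
F(t)\le\sup\{p_k:(k+1)\ln2>t\}\le G(t).
\]
For inputs $x,x'$ with packet sizes $k,k'$ we have
\[
\Big|\ln\frac{w(Y|x)}{w(Y|x')}\Big|\le\ln\frac1{q_0}+\big(k\bone\{T<p_k\}+k'\bone\{T<p_{k'}\}\big)\ln2.
\]
Thus $B\le\ln(1/q_0)+C$. If $tG(t)\to0$, then $kp_k\to0$, and the same bound gives uniform integrability.

\emph{2) Encoding:} Let $A=(L\sqrt N)^{1/2}$, so that $\sqrt N=o(A)$ and $A=o(L)$. Define a deterministic schedule by
\[
h_0=\ln M,\qquad k_n=1+\Big\lceil\frac{h_n+A}{\ln2}\Big\rceil,\qquad h_{n+1}=h_n-r_{k_n},
\]
up to $n_0=\min\{n:h_n\le L\}$. For large $N$ we have $h_{n_0}>0$ and $n_0\le2N$.

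The common randomness assigns to each message a codeword of independent fair bits. After $n$ channel uses, both terminals sort the messages by decreasing likelihood of the BSC outputs, breaking ties by index. Let $J_n\in\{0,\ldots,M-1\}$ be the position of the true message. Describing a message by its position in the receiver's list goes back to Ahlswede~\cite{Ahl}. Let $u_n\in\{0,1\}^{k_n}$ consist of the \emph{overflow bit} $\bone\{J_n\ge2^{k_n-1}\}$ and the residue of $J_n$ modulo $2^{k_n-1}$.
\begin{itemize}
\item \emph{Phase 1:} At time $n+1\le n_0$, send $(k_n,u_n)$ and the next codeword bit. The phase ends at the first arrival, or at time $n_0$. Put $\nu=n$ if the first arrival occurs at time $n+1$, and $\nu=n_0$ if there is none.
\item \emph{Phase 2:} If $\nu=n_0$, send $u_{n_0}$ with a code for $2^{k_{n_0}}$ messages.
\item \emph{Phase 3:} If the receiver finds the overflow bit to be $1$, send the number $\zeta$ of binary digits of the quotient $\lfloor J_\nu/2^{k_\nu-1}\rfloor$, with a code for $\lceil\log_2M\rceil$ messages. Then send the quotient with a code for $2^\zeta$ messages.
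\end{itemize}
The codes in Phases 2 and 3 are those of Proposition~\ref{prop:ach}, with error probability $e^{-L}$ and fresh randomness. The function $\Delta$ is bounded here, because $C(2)=C$. After a wrong intermediate decision, the transmitter sends an arbitrary message in whichever code the receiver expects.

\emph{3) Decoding:} The receiver reads $u_\nu$ from the arriving packet or decodes it in Phase 2. It combines this with the result of Phase 3, if any, to recover $J_\nu$ and hence the message. For $n<n_0$ we have $\eta_{k_n}\le e^{-L}$. So the error probability is at most $3e^{-L}$ for each message.

\emph{4) Analysis of the length:} Fix the message. Transmissions that follow a wrong decision contribute $O(Ne^{-L})=o(1)$ to the expected length, so we disregard them.

We begin with Phase 3. Imagine that the BSC runs until time $n_0$ in all cases. The variables $T_i$ are independent of the codebook and of the BSC noise, so $\nu$ is independent of $\{J_n\}$. Let $\Sigma_n$ be the sum of the first $n$ values of $\ln w_2$ for the true codeword. Its terms are independent and bounded. Hence $\bbE(\Sigma_n)=\ln M-h_n$ and $\mathrm{Var}(\Sigma_n)=O(N)$.

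Given the true codeword and the BSC outputs, the product of the values of $w_2$ for any other codeword has mean one. Markov's inequality therefore gives $\bbE[J_n|\Sigma_n]\le Me^{-\Sigma_n}$. By Jensen's inequality, uniformly in $n\le n_0$,
\begin{equation}\label{eq:rank}
\bbE\ln(1+J_ne^{-h_n})\le\bbE\ln\big(1+e^{\bbE(\Sigma_n)-\Sigma_n}\big)\le\ln2+\sqrt{\mathrm{Var}(\Sigma_n)}=O(\sqrt N).
\end{equation}
By independence, the same bound holds at $n=\nu$. On overflow, $\ln(1+J_\nu e^{-h_\nu})$ is at least $A$ and at least $(\zeta-1)\ln2$. So overflow has probability $O(\sqrt N/A)=o(1)$, and $\bbE[\zeta\bone\{\text{overflow}\}]=O(\sqrt N)$. Given overflow and $\zeta$, Phase 3 has expected length at most $(\zeta\ln2)/C+O(L)$. Its total contribution is therefore $o(L)$.

Now put $\omega_n=\bbP(\nu\ge n)=\prod_{i<n}(1-p_{k_i})$. Phases 1 and 2 have total expected length at most
\begin{equation}\label{eq:12}
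\sum_{n<n_0}\omega_n+\omega_{n_0}\Big(\frac{h_{n_0}+A+2}C+\frac LB\Big)+o(L).
\end{equation}
For $n<n_0$ we have
\begin{equation}\label{eq:kn}
d_{k_n}\le(k_n+1)\ln2\le h_{n+1}+A+4.
\end{equation}
Since $r_k=C-p_kd_k$, it follows that
\[
\omega_nh_n-\omega_{n+1}h_{n+1}=\omega_n(r_{k_n}+p_{k_n}h_{n+1})\ge C\omega_n-(A+4)\,\omega_np_{k_n}.
\]
Sum over $n<n_0$ and use $\sum_n\omega_np_{k_n}\le1$ to get
\[
C\sum_{n<n_0}\omega_n+\omega_{n_0}h_{n_0}\le\ln M+A+4.
\]
Thus~\eqref{eq:12} is at most $(\ln M)/C+\omega_{n_0}L/B+o(L)$.

Finally, \eqref{eq:kn} gives $p_{k_n}\ge G(t+A+4)$ for $t\in[h_{n+1},h_n]$, an interval of length at most $C$. Once $A+4\le L$, we therefore have
\[
-\ln\omega_{n_0}\ge\sum_{n<n_0}p_{k_n}\ge\frac1C\int_L^{\ln M}G(t+A+4)\,\rmd t\ge\frac1C\int_{2L}^{\ln M}G(t)\,\rmd t.
\]
This proves~\eqref{eq:ext}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}(b)]
Replace $G(t)$ by $G(t)\wedge\frac C{2t}$, which leaves it unchanged for large $t$. Take the channel of Proposition~\ref{prop:ext}. Part (a) gives $\limsup E_N\le(B/C)e^{\Lambda/C}$.

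For the lower bound, let $0<\theta<(B/C)e^{\Lambda/C}$ and $L=\theta N\rho_N$. The hypotheses of Proposition~\ref{prop:ext} hold with $M=M_N$. Since $tG(t)\to0$, changing the limits of integration by bounded factors changes $\Lambda_N(G)$ by $o(1)$. Hence $\int_{2L}^{\ln M_N}G\to\Lambda$, and for large $N$,
\[
\ell\le N-N\rho_N\Big(\frac1C-\frac\theta Be^{-\Lambda/C}-o(1)\Big)\le N-1.
\]
Lemma~\ref{lem:derand} gives $\liminf E_N\ge\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:1}]
Suppose that $F(t)=O(t^{-1-s})$. Lemma~\ref{lem:quant}(a) gives condition (i) of Theorem~\ref{thm:1}, so $\liminf E_N\ge B/C$. This settles the case $B=\infty$. If $B<\infty$, then Theorem~\ref{thm:2}(a) gives the matching bound, since $tF(t)\to0$ and $\Lambda_N(F)\to0$.

Now suppose that $\limsup_{t\to\infty}t^{1+s}G(t)=\infty$. Let $J$ be a non-negative integer random variable with
\[
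\bbP(J\ge j)=G(j)\wedge j^{-1-s/2},\qquad j\ge1.
\]
Then $0<\bbE(J)<\infty$. Take $\calX=\{0,1\}^{\bbN}$. The output is $(J,\Xi)$, where $J$ is independent of the input $x$. The string $\Xi\in\{0,1\}^J$ is a copy of $x^J$ with probability $1/2$ and is uniform otherwise. Let $Q$ be the law of $(J,\Xi)$ when $\Xi$ is uniform given $J$. The channel density with respect to $Q$ lies in $[1/2,2^J]$.

For all $x$ we have $D(P_x\|Q)=\bbE(d_J)$, with $d_j$ as in~\eqref{eq:dk} for $\eta_j=1/2$. An input whose first $l$ bits are uniform, and whose other bits are zero, has mutual information at least $\bbE[d_J\bone\{J\le l\}]$. So $C=\bbE(d_J)\in(0,\infty)$, and $Q$ is the measure of Section~\ref{sec:main}. The density bounds give $B\le C+\ln2$ and $F(t)\le\bbP(J\ge t)\le G(t)$.

Conditioning on $J$ shows that $C(k)\le\bbE[d_J\wedge\ln k]$. By~\eqref{eq:dk}, $d_J\ge j/4$ whenever $J\ge j\ge8$. Hence
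\[
C-C(e^{j/8})\ge\frac j8\,\bbP(J\ge j),\qquad j\ge8.
\]
Since $j^{1+s}\bbP(J\ge j)$ is unbounded, condition (i) fails. Theorem~\ref{thm:1} gives an $s$-moderate backoff with $E^*=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
(a) Use the constant backoff $\rho_N=C-R$, for which $\rvE_N(R)=(C-R)E_N$. As $\Delta(N)=o(N)$, Proposition~\ref{prop:ach} gives the lower bound. Lemma~\ref{lem:odds} with $\sigma=0$ gives
\[
BN\ge L+\ln(M-1)-2-e^{-L}\ln M.
\]
Taking $L=\theta N$ along a sequence on which $\rvE_N(R)>\theta>0$, we get $\theta\le B-R$. If $tF(t)\to0$, then $\Lambda_N(F)\le NR\,F(N(C-R))\to0$, and Theorem~\ref{thm:2}(a) matches the lower bound.

(b) Fix $C\in(0,\ln2)$, replace $G(t)$ by $G(t)\wedge\frac C{2t}$, and take the channel of Proposition~\ref{prop:ext}. There are $\lambda>0$ and $t_j\to\infty$ with $t_jG(t_j)\ge2\lambda$, so that $\int_{t_j/2}^{t_j}G\ge\lambda$. Fix $\theta$ with $B/C<\theta<(B/C)e^{\lambda/C}$, and let $R<C$ satisfy $4\theta(C-R)\le R$.

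Put $N=t_j/R$, $M=\lceil e^{NR}\rceil$ and $L=\theta N(C-R)$. For large $j$ we have $2L\le t_j/2$ and $t_j\le\ln M\le NC$. So~\eqref{eq:ext} gives
\[
\ell\le N-N(C-R)\Big(\frac1C-\frac\theta Be^{-\lambda/C}-o(1)\Big)\le N-1.
\]
By Lemma~\ref{lem:derand}, $\limsup\rvE_N(R)\ge\theta(C-R)>B(1-R/C)$.

(c) Use the packet channel alone, with sizes $k\ge C/\ln2$ and
\[
p_k=\frac C{k\ln2},\qquad\eta_k=e^{-(B-C)/p_k}.
\]
Its capacity is $\sup_kp_kd_k$, which equals $C$ by~\eqref{eq:dk}. For $x=(k,u)$ and $x'=(k',u')$,
\[
D(P_x\|P_{x'})=p_kd_k+\bbE_x[-\ln w_1(Y|x')]\le C+p_{k'}\ln\frac1{\eta_{k'}}=B.
\]
If $k=k'$ and $u\ne u'$, this relative entropy is at least $p_kd_k+(1-\eta_k)(B-C)-\eta_kC$, which tends to $B$ as $k\to\infty$. So the channel has the prescribed parameters.

Let $M=\lceil e^{NR}\rceil$ and $k=\lceil\log_2M\rceil$. Repeat the whole message as one packet until it arrives. This is an $(M,1/p_k,\eta_k)$-uniform code, and $1/p_k=NR/C+O(1)$. Apply Lemma~\ref{lem:conf} with $b<B$ and $n=\lfloor N-2-1/p_k\rfloor$. As $1-\alpha$ is exponentially small, the resulting length is at most $N-1$ for large $N$. Lemma~\ref{lem:derand} gives
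\[
\liminf\rvE_N(R)\ge(B-C)\frac RC+b\Big(1-\frac RC\Big).
\]
As $b\uparrow B$, the right side tends to $B-R$. Part (a) gives the matching upper bound.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:comm}}\label{app:comm}
For each integer $j\ge1$, choose an input law $P^{(j)}$ with at most $e^{j/2}$ atoms and mutual information at least $C(e^{j/2})-e^{-j/2}$. For an atom $x$, let
\[
\imath_j(x;y)=\ln\frac{w(y|x)}{\sum_{x'}P^{(j)}(x')w(y|x')},
\]
with the value $-\infty$ when $w(y|x)=0$. For every $y$,
\begin{equation}\label{eq:one}
\sum_xP^{(j)}(x)e^{\imath_j(x;y)}\le1.
\end{equation}
In particular, $e^{\imath_j(x;y)}\le1/P^{(j)}(x)$. If $X\sim P^{(j)}$ and $Y$ is its output, then $z^+\le e^z$ gives
\[
\bbE(\imath_j(X;Y)-j)^+\le e^{-j}\,\bbE[1/P^{(j)}(X)]\le e^{-j/2}.
\]
Therefore
\begin{equation}\label{eq:cj}
\bbE[\imath_j(X;Y)\wedge j]\ge c_j:=C(e^{j/2})-2e^{-j/2}.
\end{equation}
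The numbers $c_j$ increase to $C$. Fix $j_0\ge1$ with $c_{j_0}\ge C/2$.

\emph{The code.} The common randomness consists of independent symbols $U_{n,m,j}\sim P^{(j)}$. Each message $m$ has a \emph{deficit}, starting from $H_0(m)=\gamma+j_0$. At time $n+1$, with $j=\lfloor H_n(m)\rfloor$, message $m$ is assigned the input $U_{n+1,m,j}$, and its deficit becomes
\[
H_{n+1}(m)=H_n(m)-\big(\imath_j(U_{n+1,m,j};Y_{n+1})\wedge j\big)\ge0.
\]
The receiver can compute all the deficits. A message with infinite deficit is discarded and is assigned a fixed input from then on. Almost surely this does not happen to the true message. The receiver stops at the first time $\tau$ at which some deficit is below $j_0$, and outputs a message with such a deficit.

\emph{Error probability.} Let $m$ be sent and let $m'\ne m$. Given the past and $Y_{n+1}$, the symbol assigned to $m'$ has the law $P^{(j)}$ selected by its deficit. By~\eqref{eq:one}, $e^{-H_{n\wedge\tau}(m')}$ is a non-negative supermartingale. By the maximal inequality, it reaches $e^{-j_0}$ with probability at most $e^{-\gamma}$. So the error probability is at most $Me^{-\gamma}=\delta$.

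\emph{Expected length.} For $h\ge0$, define
\[
\Phi(h)=\int_0^h\frac{\rmd u}{c_{\lfloor u\rfloor\vee j_0}}.
\]
This function is non-negative and concave, and $1/c_{\lfloor h\rfloor}$ is a supergradient at each $h\ge j_0$. By~\eqref{eq:cj}, $\Phi(H_{n\wedge\tau}(m))+n\wedge\tau$ is a non-negative supermartingale. Hence $\bbE(\tau|W=m)\le\Phi(\gamma+j_0)$.

For $j\ge j_0$ we have $1/c_j\le1/C+2(C-c_j)/C^2$. Also, $\lfloor j_0+v\rfloor\ge v$ for $v\ge0$. Thus
\begin{align*}
\Phi(\gamma+j_0)&\le\frac{2j_0+\gamma}C+\frac2{C^2}\int_0^\gamma\big(C-C(e^{v/2})+2e^{-v/2}\big)\,\rmd v\\
&\le\frac{2j_0+\gamma}C+\frac{4\Delta(\gamma)+8}{C^2}.
\end{align*}

\section{Proofs of Lemmas~\ref{lem:conf} and~\ref{lem:derand}}\label{app:conf}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:conf}]
The Donsker--Varadhan formula \cite[Lemma~1.4.3]{DE} states that $D(P\|P')$ is the supremum of $\bbE_Pg-\ln\bbE_{P'}e^g$ over bounded measurable $g$. So there are inputs $x_0,x_0'$ and a bounded $g$ with $\bbE_{x_0}g(Y)>b$ and $\bbE_{x_0'}e^{g(Y)}=1$.

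A round consists of the given code followed by $n$ further channel uses. In these, the transmitter repeats $x_0$ if the tentative decision is correct, and $x_0'$ if it is not. The receiver accepts if the $n$ values of $g$ sum to at least $bn$. Otherwise a new round starts with fresh randomness.

By Markov's inequality, a wrong decision is accepted with conditional probability at most $e^{-bn}$. By Hoeffding's inequality, a correct one is rejected with conditional probability at most $e^{-\beta n}$, where $\beta>0$ depends only on $b$, $g$ and $x_0$. Given the message, the rounds are independent and identically distributed. Each ends in acceptance with probability at least $\alpha$, and in wrong acceptance with probability at most $\delta e^{-bn}$. Summing over the rounds gives both bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:derand}]
The random variable $\bbE(\tau|U)+\eps^{-1}\bbP(\hat W\ne W|U)$ has mean at most $N$. Fix a value of $U$ at which it is at most $N$. The resulting code has expected length at most $N$ and error probability at most $N\eps$.
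\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:quant}}\label{app:quant}
Let $P$ be a finitely supported input law with mutual information $I\ge C-\delta$. Let $Q_P$ be its output law, with density $q=\sum_xP(x)w(\cdot|x)$. Since
\[
I+D(Q_P\|Q)=\sum_xP(x)D(P_x\|Q)\le C,
\]
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\int q\Big(\ln\frac1q\Big)^+\rmd Q\le\int(1-q)^+\,\rmd Q\le\sqrt{\delta/2}.
\end{equation}

(a) Draw $X_1,\ldots,X_k$ independently from $P$. For each draw, the input obtained by choosing an index uniformly has mutual information at most $C(k)$. Average over the draw, let $Y$ be the output of $X_1$, and write $w=w(Y|X_1)$ and $q=q(Y)$. Symmetry and Jensen's inequality in $X_2,\ldots,X_k$ give
\[
C(k)\ge\bbE\ln\frac{w}{k^{-1}\sum_jw(Y|X_j)}\ge\bbE\ln\frac w{q+w/k}=I-\bbE\ln\Big(1+\frac w{kq}\Big).
\]
The function $z\mapsto\ln(1+e^z)$ is increasing and $1$-Lipschitz, so
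\[
\ln\Big(1+\frac w{kq}\Big)\le k^{-1/2}+\Big(\ln w-\frac12\ln k\Big)^++\Big(\ln\frac1q\Big)^+.
\]
The middle term has mean at most $\int_{\frac12\ln k}^\infty F$. Bound the last term by~\eqref{eq:pinsker} and let $\delta\to0$.

(b) For fixed $w>0$, the map $q\mapsto\phi(\ln(w/q))$ is convex. Hence
\[
\bbE_x\,\phi\Big(\ln\frac{w(Y|x)}{q(Y)}\Big)\le\sum_{x'}P(x')\,\bbE_x\,\phi\Big(\ln\frac{w(Y|x)}{w(Y|x')}\Big).
\]
By~\eqref{eq:pinsker}, $q\to1$ in $L^1(Q)$ as $\delta\to0$, and so almost surely along a subsequence. Fatou's lemma completes the proof.

\section{Proofs of Lemmas~\ref{lem:fano}, \ref{lem:odds} and~\ref{lem:gamma}}\label{app:post}
Write $X_n(m)$ for the input that message $m$ would send at time $n$. It is $\calF_{n-1}$-measurable.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fano}]
The quantity $\bbE[-\ln\pi_\tau]$ is the conditional entropy of $W$ given $\calF_\tau$, so the upper bound is Fano's inequality. Given $\calF_n$, the next input takes at most $M$ values. The conditional mean decrease of the entropy of $\pi_n(\cdot)$ is the mutual information of that channel use, which is at most $C(M)$. The entropies lie in $[0,\ln M]$ and $\bbE(\tau)<\infty$, so optional stopping gives the lower bound.
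\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:odds}]
Since $B<\infty$, the measures $P_x$ are mutually absolutely continuous. Hence $0<\pi_n<1$ almost surely. By Bayes' rule,
\[
Z_{n+1}-Z_n=\ln\frac{\rmd P_{X_{n+1}}}{\rmd\bar P_n}(Y_{n+1}),\qquad\bar P_n=\sum_{m\ne W}\frac{\pi_n(m)}{1-\pi_n}P_{X_{n+1}(m)}.
\]
Given $\calG_n$, this increment has mean $D(P_{X_{n+1}}\|\bar P_n)\le B$ by convexity. By~\eqref{eq:abs}, its absolute value has conditional mean at most $B+2$. The map $z\mapsto z\wedge L$ is concave, non-decreasing and $1$-Lipschitz. So $(Z_n\wedge L)-Bn$ is a supermartingale whose increments have bounded conditional absolute means. Optional stopping gives
\begin{equation}\label{eq:os}
\bbE[Z_\tau\wedge L]-\bbE[Z_\sigma\wedge L]\le B\,\bbE(\tau-\sigma).
\end{equation}

Next,
\[
\bbE[1-\pi_\tau]=\bbE\Big[1-\sum_m\pi_\tau(m)^2\Big]\le\bbE\big[1-\pi_\tau(\hat W)^2\big]\le2\eps,
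\]
and
\[
(L-Z_\tau)^+\le\ln\big(1+e^{L-Z_\tau}\big)\le\ln\Big(1+\frac{1-\pi_\tau}\eps\Big)-\ln\pi_\tau.
\]
Jensen's inequality and Lemma~\ref{lem:fano} give $\bbE(L-Z_\tau)^+\le\ln3+\ln2+\eps\ln M$. Thus $\bbE[Z_\tau\wedge L]\ge L-2-\eps\ln M$. Insert this in~\eqref{eq:os}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gamma}]
Let $\xi_n=M^{-1}\sum_m\prod_{i\le n}w(Y_i|X_i(m))$, which is positive almost surely. Bayes' rule gives $\ln\pi_n=S_n-\ln M-\ln\xi_n$. The ratio $\xi_{n+1}/\xi_n$ is the conditional density of $Y_{n+1}$ given $\calF_n$, taken with respect to $Q$ and evaluated at $Y_{n+1}$. Its reciprocal therefore has conditional mean at most one. So $1/\xi_n$ is a non-negative supermartingale that starts at one. The maximal inequality shows that $\Gamma=\sup_{n\ge0}(-\ln\xi_n)$ has the stated properties.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
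For $h\ge0$,
\[
\chi(h)=\frac LB-\int_0^h\frac{F(t\vee a)\chi(t)}{C-\kappa}\,\rmd t,
\]
and the integrand is non-increasing. So $V$ is convex on $[0,\infty)$. Fix $h>a$ and put $\mu=F(h)\chi(h)/(C-\kappa)$. Then
\[
\psi(z)=V(h)+\Big(\frac1C-\mu\Big)(z-h)
\]
satisfies $\psi(z)\le V(z)$ for all $z\ge0$.

By~\eqref{eq:kappa}, $F(h)\chi(h)\le\kappa L/(aB)\le1-\kappa/C$. Thus $\mu\le1/C$, and $\psi$ is non-decreasing. For $z<0$ we therefore have $V(z)=0\ge\psi(z)-\psi(0)$. Hence, for all real $z$,
\begin{equation}\label{eq:tangent}
V(z)\ge\psi(z)-\psi(0)\bone\{z<0\}.
\end{equation}
Since $hF(h)\le\kappa$,
\[
0\le\psi(0)=\chi(h)+\mu h\le\frac{C\chi(h)}{C-\kappa},
\]
so $F(h)\psi(0)\le C\mu$. Put $z=h-\imath(x;Y)$ in~\eqref{eq:tangent} and take expectations. Using $\bbE_x\imath(x;Y)\le C$ and $P_x(\imath(x;Y)>h)\le F(h)$, we conclude that
\[
\bbE_xV(h-\imath(x;Y))\ge V(h)-\Big(\frac1C-\mu\Big)C-C\mu=V(h)-1.
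\]

\begin{thebibliography}{99}
\bibitem{Sha56} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, 1956.
\bibitem{TT} L.~V. Truong and V.~Y.~F. Tan, ``Moderate deviation asymptotics for variable-length codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1707.04850.
\bibitem{Bur76} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.
\bibitem{YI} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.
\bibitem{NJW} M.~Naghshvar, T.~Javidi, and M.~Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.
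\bibitem{BNRT} P.~Berlin, B.~Nakibo\u{g}lu, B.~Rimoldi, and E.~Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{YT} R.~C. Yavas and V.~Y.~F. Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' arXiv:2401.16726, 2024.
\bibitem{Yavas} R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Channel dispersion and moderate deviations limits for memoryless channels,'' in \emph{Proc. 48th Allerton Conf.}, 2010.
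\bibitem{Bur80} M.~V. Burnashev, ``Sequential discrimination of hypotheses with control of observations,'' \emph{Math. USSR-Izv.}, vol.~15, no.~3, pp.~419--440, 1980.
\bibitem{NG} B.~Nakibo\u{g}lu and R.~G. Gallager, ``Error exponents for variable-length block codes with feedback and cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~3, 2008.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th Allerton Conf.}, 2010.
\bibitem{Kem} J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math. (Proc.)}, vol.~77, no.~2, 1974.
\bibitem{Nak} B.~Nakibo\u{g}lu, ``The R\'enyi capacity and center,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1608.02424.
\bibitem{WSA} A.~B. Wagner, N.~V. Shende, and Y.~Altu\u{g}, ``A new method for employing feedback to improve coding performance,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1908.11428.
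\bibitem{Ahl} R.~Ahlswede, ``A constructive proof of the coding theorem for discrete memoryless channels with feedback,'' in \emph{Trans. Sixth Prague Conf. Information Theory}, 1971.
\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\end{thebibliography}
\end{document}
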